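# A short convergence proof for Liao's modified dogleg algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao's modified dogleg algorithm globalizes a locally quadratically convergent procedure. It uses a trust region radius that never increases and a line search that halves failed steps. We give a short, self-contained proof of its convergence theorem for a twice continuously differentiable function that is bounded below. The proof rests on one telescoping sum and one lemma on limit points.

The theorem has two assertions. The second says that the iterates converge superlinearly to any limit point at which the Hessian is positive definite. We prove it without Liao's assumption that the Hessian is bounded. The first, $\liminf\|g^k\|=0$ for the gradients $g^k$, is false as printed, and we give an explicit counterexample. We prove it when the Hessians $H_k$ at the iterates are bounded or the iterates have a limit point. Without either condition we prove $\liminf\|g^k\|^2/(1+\|H_k\|)=0$.

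## 1 Introduction

Eliminating the state variables from an unconstrained discrete-time optimal control (DTOC) problem leaves a problem in the controls alone:

$$\min_{x\in R^n} f(x). \qquad (\bar P)$$

Differential dynamic programming (DDP), due to Mayne [8], and the stagewise Newton procedure of Pantoja [11] are fast local methods for $(\bar P)$. Liao [7] globalized both by placing them inside a modified dogleg algorithm. For $f$ twice continuously differentiable and bounded below, Theorem 2.4 of [7] makes two assertions about the iterates $x^k$.

- **(A)** $\liminf_{k\to\infty}\|\nabla f(x^k)\|=0$.
- **(B)** If $\nabla^2 f$ is bounded on the initial level set and $x^*$ is a limit point with $\nabla^2 f(x^*)$ positive definite, then $x^k\to x^*$ superlinearly.

The boundedness hypothesis is attached to the wrong assertion. Assertion (A) is false without it (Example 3.1), so (A) cannot be proved as printed. We prove (A) with that hypothesis and (B) without it. We also give a form of (A) that holds under exactly the printed hypotheses.

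The proof in [7] quotes a lemma and two convergence theorems of Moré [9]. It then uses Bergstrom's inequality and a characterization of quadratic convergence modeled on Dennis and Moré [6]. The standard theory behind it (see [9] and Conn, Gould and Toint [3]) has five stages:

1. The gradients vanish along a subsequence.
2. They vanish along the whole sequence.
3. An isolated limit point attracts the whole sequence (Moré and Sorensen [10]).
4. The trust region becomes inactive.
5. The rate is superlinear.

The recent unified treatment of Rieussec and Bastin [14, 15] keeps these stages. The second stage requires that steps giving too little decrease be rejected, as an example of Yuan [16] shows, whereas Liao's algorithm accepts any decrease.

In this paper a single inequality, (5) below, yields the stationarity of limit points, the convergence of the whole sequence and the lower bound on the radius. The rate then follows by comparing two values of the model. We quote no result from optimization theory. The argument relies on the fact that Liao's radius never increases.

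The ingredients have precedents. The Cauchy estimate and the idea of summing radii go back to Powell [12]. Potentials that combine the objective with the radius are surveyed by Curtis and Scheinberg [5], and our estimate of the reduction ratio is the usual one [3]. Bounding the decrease from below by the product of gradient norm and step length is the strong descent condition of Absil, Mahony and Andrews [1], which Rebjock and Boumal [13] use to capture trust region iterates. Squared distances with summable increases define quasi-Fejér sequences; see Combettes [2] and, for regularized methods, Cristofari [4]. Our contribution is to apply this last device to a truncated distance from a limit point that is not yet known to be stationary, so that one lemma serves both assertions.

Throughout, $f:R^n\to R$ is twice continuously differentiable and bounded below, and $\|\cdot\|$ is the $l_2$ norm. We write $g=\nabla f$, $H=\nabla^2 f$, $g^k=g(x^k)$ and $H_k=H(x^k)$.

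## 2 The algorithm and its convergence

In this section we recall the algorithm, establish two lemmas and derive the theorem.

### 2.1 The modified dogleg algorithm

The model at $x^k$ is
$$\phi_k(d)=(g^k)^Td+\tfrac12 d^TH_kd .$$

**Algorithm 1** (Liao [7])

*Initialization.* Choose $x^1$, $\Delta_1>0$ and $c_1,c_2,\beta\in(0,1)$.

**For** $k=1,2,\dots$, while $g^k\ne0$, **do**

(i). Let the Cauchy point $d_c^k$ minimize $\phi_k$ over $\{-tg^k/\|g^k\|:0\le t\le\Delta_k\}$.

(ii). Let $d_l^k=d_l(x^k)$ be the trial step of a locally quadratically convergent algorithm.

(iii). If $\|d_l^k\|\le\Delta_k$ and $\phi_k(d_l^k)\le\beta\phi_k(d_c^k)$, put $d^k=d_l^k$. Otherwise put $d^k=d_c^k$. Define
$$p_k=-\phi_k(d^k)>0,\qquad \rho_k=\frac{f(x^k)-f(x^k+d^k)}{p_k}.$$

(iv). If $\rho_k>0$, put $x^{k+1}=x^k+d^k$, with $\Delta_{k+1}=\Delta_k$ when $\rho_k\ge c_1$ and $\Delta_{k+1}=c_2\Delta_k$ otherwise. If $\rho_k\le0$, find $\tau_k$ with $f(x^k+\tau_kd^k)<f(x^k)$ by binary search, and put $x^{k+1}=x^k+\tau_kd^k$ and $\Delta_{k+1}=\tau_k\|d^k\|$.

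**End**

Three points are left implicit in [7], and we fix them as follows.

**Remark 1.** The theorem concerns an infinite sequence generated by the algorithm. Thus $g^k\neq0$ for all $k$, and every binary search terminates.

**Remark 2.** The binary search tries $\frac12,\frac14,\dots$. We use only $0<\tau_k\le\frac12$. Example 3.2 shows that an arbitrary $\tau_k\in(0,1)$ would not suffice.

**Remark 3.** Local quadratic convergence means that $x+d_l(x)-x^*=O(\|x-x^*\|^2)$ near each $x^*$ with $g(x^*)=0$ and $H(x^*)$ positive definite. We use only the weaker property
$$x+d_l(x)-x^*=o(\|x-x^*\|)\quad\text{as }x\to x^*. \tag{1}$$
Newton's step satisfies (1) for every twice continuously differentiable $f$, since the left side is then $H(x)^{-1}[H(x)(x-x^*)-g(x)]$.

We note that $\{f(x^k)\}$ and $\{\Delta_k\}$ are nonincreasing, and that $\|x^{k+1}-x^k\|\le\|d^k\|\le\Delta_k$.

### 2.2 Two lemmas

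Put $m_k=\min\{p_k,\Delta_k\}$. The first lemma shows that each iteration reduces either the objective or the radius by a fixed fraction of $m_k$.

**Lemma 2.1** *For every $k$,*
$$p_k\ge\frac\beta2\|g^k\|\min\Big\{\Delta_k,\frac{\|g^k\|}{1+\|H_k\|}\Big\}. \tag{2}$$
*Moreover,*
$$\sum_{k}m_k<\infty. \tag{3}$$

**Proof.** Let $t$ be the minimum in (2). Then $t\le\Delta_k$ and $t\|H_k\|\le\|g^k\|$, so
$$\phi_k(d_c^k)\le-t\|g^k\|+\tfrac12t^2\|H_k\|\le-\tfrac12t\|g^k\|.$$
Both choices in (iii) satisfy $\phi_k(d^k)\le\beta\phi_k(d_c^k)$, and (2) follows.

If $\rho_k\ge c_1$, then $c_1p_k\le f(x^k)-f(x^{k+1})$. Otherwise $\Delta_{k+1}\le\theta\Delta_k$, where $\theta=\max\{c_2,\frac12\}$. In either case
$$m_k\le\frac{f(x^k)-f(x^{k+1})}{c_1}+\frac{\Delta_k-\Delta_{k+1}}{1-\theta}.$$
The right side telescopes and $f$ is bounded below, so (3) holds. □

The second lemma is the core of the proof.

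**Lemma 2.2** *Let $x^*$ be a limit point of $\{x^k\}$ and put $z^k=x^k-x^*$. Suppose there are $r,C>0$ such that*
$$\|z^k\|+\|d^k\|\le C\|g^k\|\quad\text{whenever }\|z^k\|\le r. \tag{4}$$
*Then $x^k\to x^*$, $\rho_k\to1$, $\Delta_k$ is eventually constant, and $g(x^*)=0$.*

**Proof.** Choose $M\ge C$ that bounds both $\|g\|$ and $1+\|H\|$ on the ball $\|x-x^*\|\le r$. Let $\|z^k\|\le r$. By (4) and $\Delta_k\ge\|d^k\|$, the minimum in (2) is at least $\|d^k\|/M^2$. Hence
$$p_k\ge\frac{\beta}{2M^2}\|g^k\|\|d^k\|,\qquad\text{and also}\qquad\Delta_k\ge\frac1M\|g^k\|\|d^k\|.$$
Using (4) again, with $L=2M^3/\beta$ we obtain
$$\|d^k\|\,\big(\|z^k\|+\|d^k\|\big)\le Lm_k\quad\text{whenever }\|z^k\|\le r. \tag{5}$$

Put $h_k=\min\{\|z^k\|^2,r^2\}$. Then, for every $k$,
$$h_{k+1}\le h_k+2Lm_k .$$
If $\|z^k\|\le r$, this follows from (5) and $\|z^{k+1}\|\le\|z^k\|+\|d^k\|$. Otherwise it follows from $h_{k+1}\le r^2=h_k$. Therefore, for every $k$,
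$$\limsup_{j\to\infty}h_j\le h_k+2L\sum_{i\ge k}m_i.$$
By (3), the right side tends to zero along a subsequence on which $z^k\to0$. Thus $h_j\to0$, that is, $x^k\to x^*$.

Now (5) holds for all large $k$, and it gives both $d^k\to0$ and $\|d^k\|^2\le Lp_k$. By Taylor's theorem and the continuity of $H$ at $x^*$,
$$|\rho_k-1|=\frac{|f(x^k+d^k)-f(x^k)-\phi_k(d^k)|}{p_k}\le\frac L2\max_{0\le s\le1}\|H(x^k+sd^k)-H_k\|\longrightarrow0 .$$
So $\rho_k\ge c_1$ for large $k$, and $\Delta_k$ is eventually a positive constant. Then $m_k\to0$ forces $p_k\to0$. Since $\{H_k\}$ is bounded, (2) gives $g^k\to0$. □

### 2.3 The convergence theorem

**Theorem 2.3** *Let $f:R^n\to R$ be twice continuously differentiable and bounded below, and let $\{x^k\}$ be generated by Algorithm 1, understood as in Remarks 1–3.*

*(a) Every limit point of $\{x^k\}$ is stationary, and*
$$\liminf_{k\to\infty}\frac{\|g^k\|^2}{1+\|H_k\|}=0. \tag{6}$$
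*In particular, $\liminf\|g^k\|=0$ if $\{x^k\}$ has a limit point or $\{H_k\}$ is bounded. The latter holds if $H$ is bounded on the level set $\{x:f(x)\le f(x^1)\}$.*

*(b) If $x^*$ is a limit point of $\{x^k\}$ and $H(x^*)$ is positive definite, then $x^k\to x^*$, $x^{k+1}=x^k+d_l^k$ for all large $k$, and*
$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

**Proof.** (a) Suppose $x^*$ is a limit point with $g(x^*)\ne0$. On a small ball of radius $r$ about $x^*$, $\|g\|$ is bounded away from zero, while $\|z^k\|+\|d^k\|\le r+\Delta_1$. So (4) holds, and Lemma 2.2 gives the contradiction $g(x^*)=0$.

If (6) fails, there is $\epsilon>0$ with $\|g^k\|^2\ge\epsilon^2(1+\|H_k\|)$ for all large $k$. For these $k$ we have $\|g^k\|\ge\epsilon$, and (2) gives
$$p_k\ge\frac\beta2\min\{\epsilon\Delta_k,\epsilon^2\}\ge\frac\beta2\min\{\epsilon,\epsilon^2/\Delta_1\}\,\Delta_k .$$
Hence $\sum\Delta_k<\infty$ by (3). The iterates therefore converge to a point at which $\|g\|\ge\epsilon$, which we have just ruled out.

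(b) By (a), $g(x^*)=0$. Choose $r,\lambda>0$ such that all eigenvalues of $H(x)$ are at least $\lambda$ for $\|x-x^*\|\le r$. If $\|z^k\|\le r$, then
$$\lambda\|z^k\|^2\le(g^k)^Tz^k,\qquad\tfrac12\lambda\|d^k\|^2\le-(g^k)^Td^k .$$
The first inequality follows by integrating $H$ from $x^*$ to $x^k$, and the second from $\phi_k(d^k)<0$. So (4) holds with $C=3/\lambda$. By Lemma 2.2, $x^k\to x^*$, and for large $k$ the radius is constant and $x^{k+1}=x^k+d^k$.

It remains to show that $d_l^k$ passes the test in (iii). With $H^*=H(x^*)$ we have
$$H_k\to H^*,\qquad g^k=H^*z^k+o(\|z^k\|),\qquad d_l^k=-z^k+o(\|z^k\|),$$
the last by (1). Substitution shows that the two numbers
$$\phi_k(d_l^k)\qquad\text{and}\qquad\min_{d\in R^n}\phi_k(d)=-\tfrac12(g^k)^TH_k^{-1}g^k$$
both equal $-\frac12(z^k)^TH^*z^k+o(\|z^k\|^2)$. As $H^*$ is positive definite, their ratio tends to $1$. Since $\beta<1$, for large $k$,
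$$\phi_k(d_l^k)\le\beta\min_d\phi_k(d)\le\beta\phi_k(d_c^k).$$
Also $\|d_l^k\|\le\Delta_k$ for large $k$, because $d_l^k\to0$. Thus $d^k=d_l^k$ eventually, and $z^{k+1}=z^k+d_l^k=o(\|z^k\|)$. □

## 3 Examples

The examples in this section are not used in the proof. The first shows that (A) fails as printed, even with Newton's step and for all $c_1,c_2,\beta$.

**Example 3.1** Fix an integer $q\ge1$ and define on $R^2$
$$f(u,v)=e^{-u}\big(1+a(u)w+w^2\big),\qquad w=e^{qu}v,\qquad a(u)=1-\frac{\sin(2\pi qu)}{2\pi}.$$
This function is analytic, and it is positive because $|a|<2$. For an integer $k$ we have $a(k)=1$ and $a'(k)=-q$. So at the point $(k,0)$,
$$g=\begin{pmatrix}-e^{-k}\\ e^{(q-1)k}\end{pmatrix},\qquad H=\begin{pmatrix}e^{-k}&-e^{(q-1)k}\\-e^{(q-1)k}&2e^{(2q-1)k}\end{pmatrix}.$$
The matrix $H$ is positive definite and its first column is $-g$. Newton's step is therefore $(1,0)^T$, and it minimizes the model over $R^2$. It passes the test in (iii) whenever the radius is at least $1$, and it gives
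$$p_k=\tfrac12e^{-k},\qquad\rho_k=2(1-e^{-1})>1>c_1 .$$
Starting from $x^1=(1,0)$ with $\Delta_1\ge1$, Algorithm 1 thus generates $x^k=(k,0)$, and
$$\|g^k\|\ge e^{(q-1)k}\ge1\quad\text{for all }k.$$

Already $q=1$ refutes (A). Moreover $1+\|H_k\|\le4e^{(2q-1)k}$. Given $s>2$, choose $q$ with $s(q-1)>2q-1$. Then $\|g^k\|^s/(1+\|H_k\|)\to\infty$, so the exponent $2$ in (6) cannot be increased.

The example is also a DTOC problem. Take a single transition $y_2=x_1$ and terminal cost $f(y_2)$. Both DDP and the stagewise Newton procedure then return Newton's step.

The second example justifies Remark 2.

**Example 3.2** Let $f(x)=\sqrt{1+x^2}$, let $d_l$ be Newton's step, and put $a_k=2+1/(k+1)$ for $k\ge0$. Suppose $x^k=(-1)^ka_k$ and $\Delta_k=a_k+a_{k-1}$. Newton's step has length $a_k(1+a_k^2)>10>\Delta_k$. So $d^k$ is the Cauchy point, which leads to $(-1)^{k-1}a_{k-1}$ and increases $f$.

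If any $\tau_k\in(0,1)$ giving a decrease were allowed, we could take $\tau_k=(a_k+a_{k+1})/(a_k+a_{k-1})$. This reproduces the same situation with $k+1$ in place of $k$. The limit points $\pm2$ are not stationary, although $0<f''\le1$ everywhere. Both (A) and (B) would fail.

## 4 Concluding remarks

We have proved assertion (B) of Liao's theorem without its boundedness hypothesis. Assertion (A) needs an additional hypothesis, and bounded Hessians along the iterates are enough. The stationarity of limit points and the convergence of the whole sequence both come from Lemma 2.2.

The choice of step enters the two lemmas only through $\|d^k\|\le\Delta_k$ and $\phi_k(d^k)\le\beta\phi_k(d_c^k)$. Part (a) of Theorem 2.3 and the convergence statement in part (b) therefore hold for any step with these two properties, including the refined step in Section 2.3 of [7]. Property (1) is needed only for the eventual acceptance of the local step and for the rate. We make no claim for update rules that enlarge the radius, since our proof of (3) uses its monotonicity.
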